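# Perfect secret key without perfect entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Heralded exact distillation asks for a perfect resource whenever a flag signals success. Singh and Wilde identified states from which one-way protocols can herald no perfect key, and hence no perfect entanglement. Here we show that the obstruction for entanglement reaches much further. There are private states, which already hold a perfect key, from which no pure entangled state can be heralded, even with two-way communication and arbitrarily many copies. For key dimension $k$, shield dimensions $a$ and $b$, and shield rank $r$, this holds for almost every twisting if and only if $r\ge k(a+b-1)$. We also give an explicit example in dimension $6\times 8$. The supremum of the heralded exact one-way key rate, over states with no heralded exact entanglement, is $\frac12\log_2 d-O(d^{-1/2})$, where $d$ is Alice's dimension and Bob's is unrestricted. No perfect key can be relayed through an untrusted station when both links consist of copies of one of our examples. Finally, every private state yields perfect entanglement with non-zero probability when paired with its complex conjugate.

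## 1 Introduction

A maximally entangled state gives two distant parties a perfect secret key [1], but it is not the only state that does so. The states that hold a perfect key are the private states [2], in which a shield system protects the key from an eavesdropper. Bound entangled states can approximate private states arbitrarily well [2]. An exact private state, on the other hand, is always distillable [3]. A perfect key therefore implies approximate pure entanglement, and it is natural to ask whether it also implies perfect pure entanglement.

This question belongs to the heralded exact setting, also called the probabilistic setting, in which a protocol may fail but must be error-free when it succeeds. Singh and Wilde [4] proved that super two-extendible states, which include erased states and full-rank states, have no probabilistic one-way distillable key. They deduced the same statement for entanglement. An argument of this kind cannot separate key from entanglement. It also depends on the direction of communication, since an erased state yields a perfect ebit once Bob can report that no erasure occurred. The familiar two-way no-go theorems concern full-rank states [5, 6], and a private state never has full rank.

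In this paper, we show that the no-go theorem for entanglement extends to private states themselves, under all separable operations and for any number of copies. These states are the targets of the protocols in [4]. Their min-unextendible entanglement, whose vanishing characterizes super two-extendibility, is at least their key length [7].

Our results are the following. We find the exact threshold at which a generic private state ceases to yield perfect entanglement (Theorem 1) and construct an explicit example (Proposition 1). We determine, up to a vanishing additive term, how large the probabilistic one-way distillable key of a state without perfect entanglement can be (Theorem 2). We prove that the key in our examples cannot be repeated perfectly (Theorem 3), and that generic private states above the threshold cannot be converted into one another (Theorem 4). Lastly, we show that no criterion stable under tensor products and complex conjugation can detect any of these examples (Proposition 3).

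The closest earlier separation is due to Leung and Yu [8]. They showed that the channels of [9] have zero-error private capacity equal to half the logarithm of the input dimension, but no zero-error quantum capacity. That separation disappears under two-way communication, because Bob can tell Alice which random unitary the channel applied. For one copy, $k=2$, and a full-rank shield, our threshold is equivalent to the known dimension condition for universal entanglers [10]. The main point here is that the threshold does not move with the number of copies.

Limitations on key repeaters were discovered in [11], and Christandl and Ferrara [12] bounded the one-way repeater rate of a class of states by a distillable entanglement. Recently, Blakaj, Theurer, and Horodecki [13] excluded even approximate key repetition through jointly undistillable links. Private states are distillable, so their theorem does not apply to the links considered here.

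Our main tool is an algebraic specialization that replaces the twisting unitaries by polynomial multiplication. The subspaces that arise are relatives of the entangled subspaces of [14, 15], and the stability of such subspaces under tensor products has been used for zero-error capacities [16]. We also borrow the Wronskian device from Roth's lemma [17] and the conjugate-pair idea from [18].

## 2 Probabilistic distillation from private states

All systems are finite-dimensional. A private state with key dimension $k\ge2$ has the form [2]

$$
\gamma_{AB}=\frac1k\sum_{x,y=0}^{k-1}|xx\rangle\langle yy|_{A_0B_0}\otimes U_x\,\omega_{A_1B_1}U_y^\dagger ,\tag{1}
$$

where $A=A_0A_1$ and $B=B_0B_1$. The state $\omega$ is the shield state, and the tuple of unitaries $(U_x)_x$ is the twisting. We write

$$
a=\dim A_1,\qquad b=\dim B_1,\qquad r=\operatorname{rank}\omega .
$$

The maximally entangled state $\Phi^k$ is the case $a=b=1$. A statement holds *for almost every twisting* if it holds with probability one when $\omega$ is fixed and the $U_x$ are independent and Haar distributed. Tensor products of private states are private states. So is the *mirror image* of $\gamma$, obtained by exchanging $A$ and $B$.

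A separable operation is a trace-non-increasing map

$$
\mathcal L(\cdot)=\sum_j(F_j\otimes G_j)(\cdot)(F_j\otimes G_j)^\dagger .
$$

The success branch of every protocol using local operations and two-way classical communication (LOCC) has this form. We write $\rho\rightsquigarrow\sigma$ if $\mathcal L(\rho)=p\,\sigma$ for some separable operation and some $p>0$. In that case, some product operator $F\otimes G$ maps the support of $\rho$ onto a non-zero subspace of the support of $\sigma$.

**Definition 1.** The probabilistic distillable entanglement of $\rho_{AB}$ under separable operations is

$$
E_D^{\mathrm{sep}}(\rho)=\liminf_{n\to\infty}\frac1n\sup\left\{p\log_2 k:\ \mathcal L(\rho^{\otimes n})=p\,\Phi^k,\ \mathcal L\text{ separable}\right\}.
$$

A pair of local filters that succeeds on one block of copies can be repeated on many blocks, and every pure entangled state can be filtered to $\Phi^2$. Hence $E_D^{\mathrm{sep}}(\rho)=0$ if and only if no number of copies of $\rho$ yields a pure entangled state with non-zero probability.

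The probabilistic one-way distillable key $K_D^\to(\rho)$ of [4] is defined by the same formula, with two changes. The target is any private state of key dimension $k$, and $\mathcal L$ is the success branch of a one-way LOCC channel whose flag is held by Alice. In particular, $K_D^\to(\gamma)\ge\log_2k$.

## 3 Independent private states

Let the columns of a matrix $Z$ form a basis of the support of $\omega$, and set $W_x=U_xZ$. Each $W_x$ is an injective $ab\times r$ matrix, and the support of $\gamma$ is the range of

$$
W=\sum_x|xx\rangle\otimes W_x .\tag{2}
$$

The Schmidt rank of a bra $t$ on $A_1B_1$ is its rank as an $a\times b$ matrix. A *product bra* is a bra of Schmidt rank at most one.

**Definition 2.** Let $m\geq1$. The state $\gamma$, or the family $(W_x)_x$, is *$m$-independent* if the equation

$$
\sum_x t_xW_x=0,\tag{3}
$$

with every $t_x$ of Schmidt rank at most $m$, forces $t_x=0$ for all $x$.

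This property does not depend on the choice of $Z$. The next two lemmas give its operational meaning.

**Lemma 1.** *Let $\gamma$ be $m$-independent, and let $\gamma'$ be a private state with shield dimensions $a'$ and $b'$. If $\gamma\rightsquigarrow\gamma'$, then $\min(a',b')>m$. In particular, $\gamma\not\rightsquigarrow\Phi^2$.*

**Lemma 2.** *Suppose that product bras $t_x$ satisfy (3) and that $t_xW_x\neq0$ for some $x$. Then a pair of local filters converts one copy of $\gamma$ into $\Phi^2$ with non-zero probability.*

**Proof.** See Appendix A for both lemmas. ∎

If the shield state has full rank, then every $W_x$ is invertible, and the two lemmas give

$$
E_D^{\mathrm{sep}}(\gamma)=0\iff\gamma^{\otimes n}\text{ is 1-independent for every }n.\tag{4}
$$

The condition on the right involves bras that are entangled across copies. Independence is not preserved by tensor products in general, as Proposition 3 will show. It is preserved for copies of a single generic state.

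**Lemma 3.** *Let $1\le m\le\min(a,b)$ and $r\ge km(a+b-m)$. For almost every twisting, every finite tensor product of copies of $\gamma$ and its mirror image is $m$-independent.*

**Proof.** See Appendix B. ∎

The idea is that the entries of a Haar-random unitary obey no polynomial relation, because unitarity only relates them to their complex conjugates. In a polynomial identity such as (3), they can therefore be replaced by the entries of any matrices we like, including singular ones.

## 4 Limitations on probabilistic distillation from private states

We can now state our main result.

**Theorem 1.** *Fix $k\ge2$ and a shield state of rank $r$ on $\mathbb C^a\otimes\mathbb C^b$.*

1. *If $r\ge k(a+b-1)$, then $E_D^{\mathrm{sep}}(\gamma)=0$ for almost every twisting.*
2. *If $r<k(a+b-1)$, then for almost every twisting, local filters convert a single copy of $\gamma$ into $\Phi^2$ with non-zero probability. If in addition $r=ab$, this holds for every twisting.*

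**Proof.** The first part follows from Lemmas 1 and 3 with $m=1$. See Appendix C for the second part. ∎

For a generic private state, collective operations on many copies thus succeed only when one copy already suffices. With a full-rank shield and $a=b$, the first case occurs exactly when $a\ge2k$. With a full-rank shield and $k=2$, it occurs exactly when $(a-2)(b-2)\ge2$.

### 4.1 An explicit private bit

Take $k=2$, $a=3$, and $b=4$. Define the $12\times6$ matrices

$$
H_0=\sum_{\mu=0}^2\sum_{\nu=0}^3|\mu\nu\rangle\langle\mu+\nu|,\qquad
H_1=\sum_{\mu=0}^2\sum_{\nu=0}^3c_{\mu\nu}|\mu\nu\rangle\langle2-\mu+\nu|,
$$

where $c_{11}=c_{12}=-1$ and all other $c_{\mu\nu}$ equal $1$. The $12\times12$ matrix $H=[H_0\ \ H_1]$ is invertible, as we check in Appendix D. Set

$$
J=H\begin{pmatrix}I_6&0\\0&-I_6\end{pmatrix}H^{-1},\qquad L=(\mathrm i-2)J+(\mathrm i+2)J^{T}.
$$

The matrix $J$ is rational, so $L$ is anti-Hermitian. Let $\gamma_\star$ be the state (1) with

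$$
U_0=I,\qquad U_1=(I-L)(I+L)^{-1},\qquad\omega=I/12 .
$$

This is a private bit on $\mathbb C^6\otimes\mathbb C^8$ with entries in $\mathbb Q(\mathrm i)$.

**Proposition 1.** *Every finite tensor product of copies of $\gamma_\star$ and its mirror image is 1-independent. Consequently, $E_D^{\mathrm{sep}}(\gamma_\star)=0$, while $K_D^\to(\gamma_\star)\ge1$.*

**Proof.** See Appendix D. ∎

### 4.2 The largest gap between key and entanglement

A key that is long compared with the shield always produces perfect entanglement. The following statement needs no assumption on the twisting or on the rank.

**Proposition 2.** *Let $\gamma$ be any private state, and let $a_x$ be the rank of $\operatorname{Tr}_{B_1}[U_x\omega U_x^\dagger]$. If $\sum_x1/a_x\ge1$, then $\gamma\rightsquigarrow\Phi^2$. In particular, $\gamma\rightsquigarrow\Phi^2$ whenever $k\ge\min(a,b)$ or $k^2\ge\operatorname{rank}\gamma_A$.*

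**Proof.** See Appendix E. ∎

The choice $a=k+1$, $b=k^2$, and $r=ab$ meets the threshold of Theorem 1 with equality. Hence $k+1$ is exactly the smallest dimension of Alice's shield for which a private state of key dimension $k$ can have $E_D^{\mathrm{sep}}=0$. These examples are also asymptotically optimal among all bipartite states.

**Theorem 2.** *For $d\ge6$, let $\Delta(d)$ be the supremum of $K_D^\to(\rho_{AB})$ over all states with $\dim A=d$, with $B$ of any finite dimension, and with $E_D^{\mathrm{sep}}(\rho)=0$. Let $k_d$ be the largest integer with $k_d(k_d+1)\le d$. Then*

$$
\log_2k_d\le\Delta(d)\le\tfrac12\log_2d ,
$$

*and so $\Delta(d)=\frac12\log_2d-O(d^{-1/2})$.*

**Proof.** See Appendix E. ∎

The upper bound is a heralded exact counterpart of the dimension bound for channel capacities in [9].

### 4.3 Key repeaters

In a key repeater [11], Alice and Bob each share a link with a station $C$. They wish to obtain a private state after the systems of the station are discarded, so that the key is also secret from the station. By a *repeater protocol* we mean any trace-non-increasing map with Kraus operators of the form $F_A\otimes G_B\otimes\langle\phi|_C$. This includes all tripartite LOCC protocols with postselection.

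**Theorem 3.** *Let both links be private states, and suppose that their tensor product is 1-independent across the cut $AB:C$. Then every state that a repeater protocol produces with non-zero probability has a support spanned by product vectors, and it is not a private state.*

*In particular, this holds when each link consists of any finite number of copies of $\gamma$, in either orientation, where $\gamma=\gamma_\star$ or where $r\ge k(a+b-1)$ and the twisting lies outside a set of measure zero.*

**Proof.** See Appendix F. ∎

Perfect ebits on the two links can be swapped. For generic private states, the threshold for repeating a perfect key is therefore the same as in Theorem 1. Genericity is not needed for the following equivalence.

**Corollary 1.** *Let $\gamma$ have a full-rank shield state, and let both links consist of copies of $\gamma$ whose $B$ systems are held by the station. A perfect key can be repeated with non-zero probability, for some number of copies, if and only if $E_D^{\mathrm{sep}}(\gamma)>0$.*

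**Proof.** One direction is entanglement swapping. The other follows from (4) and Theorem 3. ∎

### 4.4 Conversions between private states

The definition of $K_D^\to$ allows every private state as a target. One might hope to fix a standard target instead, or to bound the size of its shield. The next theorem shows that either restriction would reduce the rate of some private states to zero.

**Theorem 4.** *Fix $k\geq2$ and a shield state of rank $r$ on $\mathbb C^a\otimes\mathbb C^b$.*

1. *Let $r\ge k(a+b-1)$, and fix any countable set of private states. For almost every twisting, $\gamma^{\otimes n}\not\rightsquigarrow\gamma'$ for every $n$ and every $\gamma'$ in this set. Moreover, for two independently drawn twistings, almost surely neither state can be obtained from copies of the other.*
2. *Let $1\le m\le\min(a,b)$ and $r\ge km(a+b-m)$. For almost every twisting, every private state obtained from any number of copies of $\gamma$ by a separable operation has both shield dimensions larger than $m$.*

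**Proof.** See Appendix G for the first part. The second part follows from Lemmas 1 and 3. ∎

For $k=2$, $a=b$, and a full-rank shield, the condition in the second part reads $m\le(1-1/\sqrt2)a$. Every private state made from copies of such a generic private bit therefore has shield dimensions larger than $a/4$. Neither party can save even two qubits of shield.

### 4.5 Activation by the complex conjugate

Let $\bar\gamma$ be the entrywise complex conjugate of $\gamma$ in a product basis that extends the key basis.

**Proposition 3.** *For every private state, local filters convert $\gamma\otimes\bar\gamma$ into $\Phi^k$ with probability $\operatorname{Tr}[\omega^2]/(kab)$.*

**Proof.** Alice applies $\sum_x|x\rangle\langle xx|$ to her two key systems and $\langle\Phi^a|$ to her two shields. Bob does the same with $\langle\Phi^b|$. The two shield bras combine to $\langle\Phi^{ab}|$, which is invariant under $U_x\otimes\bar U_x$. The output is

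$$
\frac1{k^2}\sum_{x,y}|xx\rangle\langle yy|\;\langle\Phi^{ab}|\omega\otimes\bar\omega|\Phi^{ab}\rangle=\frac{\operatorname{Tr}[\omega^2]}{kab}\,\Phi^k.\qquad∎
$$

A private state with real entries thus yields perfect entanglement from two copies, so our examples must be complex. Each of them also exhibits superactivation, since $E_D^{\mathrm{sep}}$ vanishes on $\gamma$ and on $\bar\gamma$ but not on $\gamma\otimes\bar\gamma$.

Proposition 3 also limits the available proof techniques. The argument of [4] uses the zero set of an additive monotone that is invariant under complex conjugation. If a set of states is closed under tensor products and conjugation, and $E_D^{\mathrm{sep}}$ vanishes on it, then it contains no private state. No monotone of that kind can therefore establish the first part of Theorem 1.

### 4.6 Approximate versus probabilistic distillation

The coherent information of (1) is at least $\log_2k-S(\omega)$, where $S$ is the von Neumann entropy. By the hashing inequality [19], this is a lower bound on the approximate one-way distillable entanglement, and hence on the approximate repeater rate. Independence depends only on the support of $\omega$, so we may choose $S(\omega)$ arbitrarily small in any of our examples. Both approximate rates then exceed $\log_2k-\delta$, for any prescribed $\delta>0$, while their probabilistic counterparts vanish. The gap found in [4] thus persists under two-way communication, for states whose key is already perfect.

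## 5 Conclusion

We showed that a perfect secret key need not yield any perfect entanglement, and that it need not be perfectly repeatable. We located the exact threshold for generic private states and found the largest possible gap, up to a vanishing term, as a function of Alice's dimension.

Two questions remain open. Theorem 4 leaves room for reducing the shield dimension of a generic private bit by a constant factor, and we do not know whether any reduction is possible. We also do not know whether the exceptional twistings in the first part of Theorem 1, which have measure zero, are dense.

## References

[1] A. K. Ekert, "Quantum cryptography based on Bell's theorem," Phys. Rev. Lett. **67**, 661 (1991).

[2] K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, "Secure key from bound entanglement," Phys. Rev. Lett. **94**, 160502 (2005).

[3] P. Horodecki and R. Augusiak, "Quantum states representing perfectly secure bits are always distillable," Phys. Rev. A **74**, 010302(R) (2006).

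[4] V. Singh and M. M. Wilde, "No-go theorem for heralded exact one-way key distillation," arXiv:2404.01392.

[5] A. Kent, "Entangled mixed states and local purification," Phys. Rev. Lett. **81**, 2839 (1998).

[6] K. Fang and Z.-W. Liu, "No-go theorems for quantum resource purification," Phys. Rev. Lett. **125**, 060405 (2020).

[7] K. Wang, X. Wang, and M. M. Wilde, "Quantifying the unextendibility of entanglement," New J. Phys. **26**, 033013 (2024).

[8] D. Leung and N. Yu, "Maximum privacy without coherence, zero-error," J. Math. Phys. **57**, 092202 (2016).

[9] D. Leung, K. Li, G. Smith, and J. A. Smolin, "Maximal privacy without coherence," Phys. Rev. Lett. **113**, 030502 (2014).

[10] J. Chen, R. Duan, Z. Ji, M. Ying, and J. Yu, "Existence of universal entangler," J. Math. Phys. **49**, 012103 (2008).

[11] S. Bäuml, M. Christandl, K. Horodecki, and A. Winter, "Limitations on quantum key repeaters," Nat. Commun. **6**, 6908 (2015).

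[12] M. Christandl and R. Ferrara, "Private states, quantum data hiding, and the swapping of perfect secrecy," Phys. Rev. Lett. **119**, 220506 (2017).

[13] V. Blakaj, T. Theurer, and K. Horodecki, "Secret key cannot be repeated through jointly undistillable states," arXiv:2611.37916.

[14] K. R. Parthasarathy, "On the maximal dimension of a completely entangled subspace for finite level quantum systems," Proc. Indian Acad. Sci. (Math. Sci.) **114**, 365 (2004).

[15] T. Cubitt, A. Montanaro, and A. Winter, "On the dimension of subspaces with bounded Schmidt rank," J. Math. Phys. **49**, 022107 (2008).

[16] R. Duan, "Super-activation of zero-error capacity of noisy quantum channels," arXiv:0906.2527.

[17] K. F. Roth, "Rational approximations to algebraic numbers," Mathematika **2**, 1 (1955).

[18] P. Hayden and A. Winter, "Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$," Commun. Math. Phys. **284**, 263 (2008).

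[19] I. Devetak and A. Winter, "Distillation of secret key and entanglement from quantum states," Proc. R. Soc. A **461**, 207 (2005).

[20] M. F. Atiyah and I. G. Macdonald, *Introduction to Commutative Algebra* (Addison-Wesley, 1969).

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $(V_i)_i$ be the twisting of $\gamma'$. Every vector in the support of $\gamma'$ has the form $\sum_i|ii\rangle\otimes V_i|z\rangle$. If $\gamma\rightsquigarrow\gamma'$, there are operators $F$ and $G$ such that $T=(F\otimes G)W$ is non-zero and has its range in this support.

Define the shield operators $F_x^i=\langle i|F|x\rangle$ and $G_x^j=\langle j|G|x\rangle$. Then

$$
\langle ij|T=\sum_x(F_x^i\otimes G_x^j)W_x .
$$

This vanishes for $i\ne j$. Every row of $F_x^i\otimes G_x^j$ is a product bra, so 1-independence, applied row by row, gives $F_x^i\otimes G_x^j=0$ for all $x$ and all $i\neq j$. Setting $K_x^i=F_x^i\otimes G_x^i$, we conclude that

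$$
\text{for each }x,\text{ at most one of the operators }K_x^i\text{ is non-zero.}\tag{5}
$$

The operator $V_i^{-1}\langle ii|T$ does not depend on $i$, and it is non-zero because $T\neq0$. Hence

$$
\sum_x\left(V_0^{-1}K_x^0-V_1^{-1}K_x^1\right)W_x=0,\qquad K_x^0\neq0\text{ for some }x.\tag{6}
$$

So far we have used only 1-independence.

Now suppose that $\min(a',b')\le m$. By (5), each row of each bracket in (6) has the form $wK_x^i$ for a bra $w$ on the target shield. Its Schmidt rank is at most that of $w$, and so at most $m$. By $m$-independence, every bracket vanishes. Together with (5), this gives $K_x^0=0$ for all $x$, contradicting (6). ∎

**Proof of Lemma 2.** Write $t_x=\alpha_x\otimes\beta_x$, and relabel the key so that $v=t_0W_0\ne0$. Set

$$
F=|0\rangle\langle0|\otimes\alpha_0-\sum_{x\ne0}|1\rangle\langle x|\otimes\alpha_x,\qquad
G=|0\rangle\langle0|\otimes\beta_0+\sum_{x\ne0}|1\rangle\langle x|\otimes\beta_x .
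$$

By (3), we have $(F\otimes G)W=(|00\rangle+|11\rangle)\,v$. After rescaling $F$ and $G$ to contractions, they are the required filters. ∎

## Appendix B: Proof of Lemma 3

Definition 2 makes sense for a finite family of matrices over any field. We use the following extension theorem [20, Theorem 5.21].

*Let $R$ be a subring of $\mathbb C$, and let $\varphi$ be a ring homomorphism from $R$ to an algebraically closed field $\mathbb K$. Then $\varphi$ extends to a ring $\mathcal O$, with $R\subseteq\mathcal O\subseteq\mathbb C$, such that every non-zero $z\in\mathbb C$ satisfies $z\in\mathcal O$ or $z^{-1}\in\mathcal O$.*

The relation $z'/z\in\mathcal O$ is a total preorder on the non-zero complex numbers. Given finitely many complex numbers, not all zero, we can therefore divide by one of them so that all lie in $\mathcal O$ and one equals $1$. We call this step *normalization*.

**Lemma 4.** *Let $R$ and $\varphi$ be as above, and let the matrices $W_x$ have entries in $R$. If the family $(\varphi(W_x))_x$ is $m$-independent over $\mathbb K$, then $(W_x)_x$ is $m$-independent over $\mathbb C$.*

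**Proof.** Suppose that (3) has a non-zero solution with Schmidt ranks at most $m$. Normalize the entries of all the $t_x$ together and apply $\varphi$. This gives $\sum_x\varphi(t_x)\varphi(W_x)=0$. The minors of order $m+1$ of each $\varphi(t_x)$ vanish, and some entry equals $1$. This contradicts the hypothesis. ∎

**Lemma 5.** *Let $\mathbb F$ be a countable subfield of $\mathbb C$. The entries of finitely many independent Haar unitaries are almost surely algebraically independent over $\mathbb F$.*

**Proof.** Let $P$ be a non-zero polynomial in the entries. If $P$ vanished on all tuples of unitaries, the entire function $P(e^{X_1},e^{X_2},\ldots)$ would vanish on all anti-Hermitian tuples. These form a real form of the space of all matrix tuples, so the function would vanish identically. Then $P$ would vanish on all invertible tuples, and so $P=0$.

Thus $P$ restricts to a non-zero real-analytic function on a connected manifold, and its zero set has measure zero. There are only countably many polynomials over $\mathbb F$. ∎

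**The model family.** Identify a bra $t$ on $A_1B_1$ with the polynomial $\sum_{\mu<a,\,\nu<b}t_{\mu\nu}u^\mu v^\nu$. The multiples of $(u-v)^m$ in this space form a subspace of dimension $(a-m)(b-m)$, and hence of codimension

$$
D=m(a+b-m).
$$

Choose a complex $ab\times D$ matrix $Q$ such that $tQ=0$ if and only if $(u-v)^m$ divides $t$. Since $r\ge kD$, we can define $ab\times r$ matrices $\widehat W_x$ that equal $Q$ on the $x$th block of $D$ columns and vanish elsewhere.

We claim that the family $\widehat W_{x_1}\otimes\cdots\otimes\widehat W_{x_n}$, indexed by strings, is $m$-independent for every $n$. Different strings occupy disjoint sets of columns. It therefore suffices to show that $tQ^{\otimes n}\neq0$ whenever $t$ has Schmidt rank $h$ with $1\le h\le m$.

Write

$$
t=\sum_{j=1}^h\alpha_j(u_1,\ldots,u_n)\,\beta_j(v_1,\ldots,v_n),
$$

where the $\alpha_j$ are linearly independent and so are the $\beta_j$. Suppose that $tQ^{\otimes n}=0$. The kernel of a tensor product of linear maps is spanned by the tensors with one factor in the corresponding kernel. Hence $t$ lies in the ideal generated by the polynomials $(u_l-v_l)^m$.

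Substitute $u_l=u^{N^{l-1}}$ and $v_l=v^{N^{l-1}}$, where $N=\max(a,b)$. Distinct monomials remain distinct, so both families remain linearly independent. The resulting polynomial $\sum_j\alpha_j(u)\beta_j(v)$ is divisible by $(u-v)^m$. Differentiating in $v$ and setting $v=u$ gives

$$
\sum_{j=1}^h\alpha_j(u)\,\beta_j^{(s)}(u)=0,\qquad s=0,\ldots,h-1 .
$$

The Wronskian of linearly independent complex polynomials is non-zero. Hence every $\alpha_j$ vanishes, which is a contradiction.

Taking the mirror image of a factor exchanges $u_l$ with $v_l$. This changes neither the ideal nor the degree bound $N$, so the claim also holds when some factors are mirrored.

**Proof of Lemma 3.** Choose $Z$ to consist of the first $r$ columns of a fixed unitary $\widetilde Z$. The matrices $U_x\widetilde Z$ are independent Haar unitaries, so their entries are almost surely algebraically independent over $\mathbb Q$. On this event, there is a homomorphism $\varphi$ to $\mathbb C$, defined on the ring generated by the entries of the $W_x$, with $\varphi(W_x)=\widehat W_x$. It sends each tensor product of the $W_x$, mirrored or not, to the corresponding tensor product of the $\widehat W_x$. Lemma 4 now applies to all of these tensor products. ∎

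## Appendix C: Proof of the second part of Theorem 1

Let $D=a+b-1$, and assume that $r<kD$. The product bras form a closed algebraic cone $\Sigma$ of dimension $D$. We use the projective dimension theorem in the following form: on a closed complex algebraic cone of dimension $e$, any system of fewer than $e$ homogeneous linear equations has a non-zero solution.

*The case $r\ge D$.* The cone $\Sigma^k$ has dimension $kD>r$, so (3) has a non-zero solution in product bras. To apply Lemma 2, it suffices that $tW_x\ne0$ for every non-zero $t\in\Sigma$ and every $x$. If $r=ab$, this holds for every twisting because $W_x$ is invertible. In general, it holds almost surely by the argument of Appendix B, applied with $m=1$ to the family consisting of the single matrix $W_x$.

*The case $r<D$.* Since $D\le ab$, we can let $W_x'$ consist of the first $D$ columns of $U_x\widetilde Z$. As above, almost surely $tW_x'\ne0$ for all non-zero $t\in\Sigma$. Requiring the last $D-1$ entries of $tW_x'$ to vanish leaves a non-zero solution in $\Sigma$, for which the first entry cannot vanish. After rescaling, we obtain product bras with

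$$
t_0W_0=-t_1W_1=(1,0,\ldots,0).
$$

Set the other $t_x$ to zero and apply Lemma 2. ∎

## Appendix D: Proof of Proposition 1

We first show that $H$ is invertible over every field of characteristic different from two. Suppose that $H_0h=H_1g$, that is, $h_{\mu+\nu}=c_{\mu\nu}\,g_{2-\mu+\nu}$ for all $\mu$ and $\nu$. Eight of these equations read

$$
h_2=g_4=h_4=g_2=-h_2,\qquad h_3=g_1=h_1=g_3=-h_3,
$$

so these eight unknowns vanish. The remaining equations are $h_0=g_2$, $g_0=h_2$, $g_5=h_3$, and $h_5=g_3$. Hence $h=g=0$. It follows that $\det H$ is a power of two up to sign, and that $J$ has entries in $\mathbb Z[\frac12]$.

The shield has full rank, so we may take $Z=(I+L)H$. Then

$$
W_0=(I+L)H,\qquad W_1=(I-L)H,
$$

and both matrices have entries in $R=\mathbb Z[\frac12,\mathrm i]$.

Let $\mathbb K$ be the algebraic closure of the field with five elements. Since $3^2=-1$ in $\mathbb K$, there is a homomorphism $\varphi:R\to\mathbb K$ with $\varphi(\mathrm i)=3$. It sends $\mathrm i-2$ to $1$ and $\mathrm i+2$ to $0$. Thus $\varphi(L)=\varphi(J)$, and

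$$
\varphi(W_0)=2\,[H_0\ \ 0],\qquad\varphi(W_1)=2\,[0\ \ H_1].
$$

Tensor products of these matrices for different strings occupy disjoint sets of columns. By Lemma 4, it remains to show over $\mathbb K$ that

$$
(\alpha\otimes\beta)(H_{x_1}\otimes\cdots\otimes H_{x_n})\ne0
$$

for all non-zero bras $\alpha$ on Alice's shields and $\beta$ on Bob's shields.

Relabel $\mu\mapsto2-\mu$ in each factor with $x_l=1$. Whether or not some factors are mirrored, the entry of this row vector indexed by $s\in\mathbb Z^n$ is then

$$
\sum_{\boldsymbol\mu+\boldsymbol\nu=s}\pm\,\alpha_{\boldsymbol\mu}\,\beta_{\boldsymbol\nu}.
$$

Let $\boldsymbol\mu^*$ and $\boldsymbol\nu^*$ be the lexicographically largest indices at which $\alpha$ and $\beta$ are non-zero. For $s=\boldsymbol\mu^*+\boldsymbol\nu^*$, the sum has exactly one non-zero term. This proves independence, and Lemma 1 gives $E_D^{\mathrm{sep}}(\gamma_\star)=0$. ∎

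## Appendix E: Proofs of Proposition 2 and Theorem 2

**Proof of Proposition 2.** Let $\mathcal A_x$ be the support of $\operatorname{Tr}_{B_1}[U_x\omega U_x^\dagger]$. For a bra $\alpha$ on $\mathcal A_x$, define the linear map

$$
N_x(\alpha):\ \beta\longmapsto(\alpha\otimes\beta)W_x
$$

from bras on $B_1$ to $\mathbb C^r$. The matrix $W_x$ is injective and has its range in $\mathcal A_x\otimes B_1$. Hence the ranges of the maps $N_x(\alpha)$ span $\mathbb C^r$ as $\alpha$ runs over any basis. The largest rank $s_x$ of such a map, attained at some $\alpha_x$, therefore satisfies $s_x\ge r/a_x$.

Suppose that $\sum_x1/a_x\ge1$ and $\gamma\not\rightsquigarrow\Phi^2$. By Lemma 2, for every choice of one bra for each $x$, the corresponding $k$ ranges form a direct sum. Thus

$$
r\ge\sum_xs_x\ge r\sum_x\frac1{a_x}\ge r .
$$

Equality holds throughout. In particular, $s_0=r/a_0$, and $a_0\ge2$ because $k\ge2$. The subspace $\mathcal M=\bigoplus_{x\ne0}\operatorname{ran}N_x(\alpha_x)$ has codimension $s_0$.

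For any basis of bras on $\mathcal A_0$, the $a_0$ ranges have dimension at most $r/a_0$ and span $\mathbb C^r$. They therefore have dimension exactly $s_0$ and form a direct sum. It follows that $N_0(\alpha)$ has rank $s_0$ for every $\alpha\neq0$.

Fix linearly independent bras $\alpha$ and $\alpha'$. Since the ranges of $N_0(\alpha)$ and $N_0(\alpha')$ intersect trivially,

$$
\ker N_0(\alpha+\alpha')=\ker N_0(\alpha)\cap\ker N_0(\alpha').
$$

All three kernels have codimension $s_0$, so they equal a common subspace $\mathcal K$. This subspace is then the kernel of $N_0(\lambda\alpha+\lambda'\alpha')$ for every $(\lambda,\lambda')\ne(0,0)$.

Passing to the quotients by $\mathcal K$ and $\mathcal M$ turns this map into an $s_0\times s_0$ matrix that is linear in $(\lambda,\lambda')$. Its determinant vanishes at some non-zero pair. For that pair, the range of $N_0(\lambda\alpha+\lambda'\alpha')$ contains a non-zero vector of $\mathcal M$. This contradicts the direct-sum property and proves the first claim.

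If $k\ge a$, then $\sum_x1/a_x\ge1$, and the case $k\ge b$ follows by exchanging the parties. Finally, $\operatorname{rank}\gamma_A=\sum_xa_x$, and the Cauchy–Schwarz inequality gives $\sum_x1/a_x\ge k^2/\sum_xa_x$. ∎

**Proof of Theorem 2.** For the lower bound, apply Theorem 1 with $k=k_d$, $a=k+1$, $b=k^2$, and $r=ab=k(a+b-1)$. Alice's dimension is $k(k+1)\le d$, so her system embeds in $\mathbb C^d$.

For the upper bound, let $E_D^{\mathrm{sep}}(\rho)=0$, and suppose that $\rho^{\otimes n}\rightsquigarrow\gamma'$ for a private state of key dimension $k$. Choose a Kraus operator $F\otimes G$ of the protocol with non-zero output, and let $\gamma''$ be its normalized output. The support of $\gamma''$ lies in that of $\gamma'$. Hence $\gamma''$ has the form (1), with the same key dimension and twisting as $\gamma'$.

We have $\operatorname{rank}\gamma''_A\le\operatorname{rank}F\le d^n$ and $\gamma''\not\rightsquigarrow\Phi^2$. Proposition 2 gives $k^2<d^n$. Thus $p\log_2k\le\frac n2\log_2d$ for every protocol, which proves the upper bound. The asymptotic formula follows from $k_d>\sqrt d-2$. ∎

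## Appendix F: Proof of Theorem 3

Let $(W_x)_x$ and $(W_y')_y$ describe Alice's link and Bob's link as in (2). Fix a Kraus operator $F\otimes G\otimes\langle\phi|$. Let $F_x$, $G_y$, and $\phi_{xy}$ be the restrictions of its three factors to the indicated key values. The image of the joint support is the range of

$$
T=\sum_{x,y}(F_x\otimes G_y\otimes\phi_{xy})(W_x\otimes W_y').
$$

Let $w$ be any bra on the output systems with $wT=0$. The bras

$$
t_{xy}=\big[w(F_x\otimes G_y)\big]\otimes\phi_{xy}
$$

are product bras across the cut $AB:C$, and they satisfy (3). By 1-independence, they all vanish. Thus $w$ annihilates $\operatorname{ran}F_x\otimes\operatorname{ran}G_y$ whenever $\phi_{xy}\ne0$, and each of these subspaces lies in $\operatorname{ran}T$. The formula for $T$ shows that their sum contains $\operatorname{ran}T$. Therefore

$$
\operatorname{ran}T=\sum_{x,y:\ \phi_{xy}\neq0}\operatorname{ran}F_x\otimes\operatorname{ran}G_y .
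$$

The support of the output is the sum of these ranges over all Kraus operators, so it is spanned by product vectors. By (2), every non-zero vector in the support of a private state has Schmidt rank at least two. The output is therefore not a private state.

The second statement follows from Proposition 1 and from Lemma 3 with $m=1$. ∎

## Appendix G: Proof of the first part of Theorem 4

Fix a twisting for each target, and let $\mathbb F$ be the countable field generated by the entries of all these twistings. Choose $Z$ as in Appendix B. By Lemma 5, the entries of the $W_x$ are almost surely algebraically independent over $\mathbb F$. On this event, there is a homomorphism $\varphi$ to $\mathbb C$ that fixes $\mathbb F$ and sends each $W_x$ to the model matrix $\widehat W_x$ with $m=1$. In particular, every $\gamma^{\otimes n}$ is 1-independent.

Suppose that $\gamma^{\otimes n}\rightsquigarrow\gamma'$ for a target with twisting $(V_i)_i$. Then (5) and (6) hold, where $x$ now runs over strings and $W_x$ denotes the corresponding tensor product. Extend $\varphi$ to a ring $\mathcal O$ as in Appendix B, and normalize the entries of all the $K_x^0$ and $K_x^1$ together. Since $\varphi$ fixes the entries of $V_0^{-1}$ and $V_1^{-1}$, applying it to (6) gives

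$$
\sum_x\left(V_0^{-1}\varphi(K_x^0)-V_1^{-1}\varphi(K_x^1)\right)\widehat W_x=0 .
$$

The $\widehat W_x$ occupy disjoint sets of columns, so each summand vanishes. By (5), this gives $\varphi(K_x^i)\widehat W_x=0$ for all $x$ and for $i\in\{0,1\}$. Each row of $\varphi(K_x^i)$ is a product bra, since its minors of order two vanish. The model family is 1-independent, so $\varphi(K_x^i)=0$. This contradicts the normalization, which made one entry equal to $1$.

For two independently drawn twistings, Lemma 5 shows that the entries of the first family $(W_x)_x$ and those of the second twisting are almost surely jointly algebraically independent over $\mathbb Q$. The argument above then applies with the second state as the target. Exchanging the two states completes the proof. ∎
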